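# Limits of Online Defense Against Learning Reward-Poisoning Attackers When Mean Costs Are Known

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a $T$-round game between a defender and a reward-poisoning attacker in an i.i.d. environment. Nika, Singla and Radanovic (2023) state regret bounds of $\tilde O(T^{1/4})$ against Hedge and $\tilde O(T^{1/3})$ against attackers with the RVU property, and ask whether they are optimal. If the defender must learn its mean costs, these bounds fail, since estimation alone costs $\Omega(\sqrt T)$. We therefore let the defender know its mean costs, while the attacker's realized costs remain private.

For a fixed number of defense parameters and attacker step size $\eta\in(0,1]$, we determine the minimax regret over all finite attack sets. Up to an additive constant, it is $\Theta(\sqrt{\eta T})$ against RVU attackers, $\Theta(\eta\sqrt T)$ against Optimistic Mirror Descent with a worst-case regularizer, and $\Theta(\eta^2\sqrt T)$ against Optimistic Hedge. Against plain Hedge with $\eta\le1/4$, we give a defense with regret $\tilde O(T^{\eta/\log(1/\eta)})$, and with constant regret when $\eta$ is polynomially small in $T$. Conversely, for large fixed $\eta$ and large $T$, Hedge on a suitable large attack set forces regret $T^{1/2-O(1/\eta^2)}$ on every defender.

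## 1 INTRODUCTION

Defenses against reward poisoning in reinforcement learning usually have a parameter whose best value depends on the attack (Banihashem et al., 2021). If the attacker adapts, this parameter must be learned online. Nika et al. (2023) model the problem as a repeated game and propose to exploit the fact that the attacker is itself a learner. For stochastic environments, they bound the defender's regret through the movement of the attacker's strategy $\phi_t$,

$$\mathcal V=\sum_{t=2}^T\|\phi_t-\phi_{t-1}\|_1^2 .$$

They leave open whether the resulting rates are optimal for each learning rule of the attacker.

The defender faces two unknowns: its own mean costs and the attacker's next strategy. The first costs order $\sqrt T$ regardless of the attacker's rule (Proposition 1). Once it is removed, the argument of Nika et al. is valid and gives regret $O(1/\eta+\eta\mathcal V)$. Hedge has $\mathcal V=O(\eta^2T)$, which gives $T^{1/4}$ at $\eta=T^{-1/4}$. The RVU property (Regret bounded by Variation in Utilities) implies $\mathcal V=O(1+\eta T)$, which gives $T^{1/3}$ at $\eta=T^{-1/3}$.

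We show that movement does not determine the optimal regret. Hedge, Optimistic Hedge and Optimistic Mirror Descent can all take unpredictable steps of size $\Theta(\eta)$, yet the optimal rates against them are all different.

### 1.1 Our Contributions

In all of the following results, the defender knows its mean cost matrix and sees the attacker's past strategies. The attacker learns from its private cost vector against the sampled defense parameter.

- We prove matching bounds, in $T$ and $\eta\le1$, against three classes of attackers (Theorem 1). In particular, $T^{1/3}$ is optimal against RVU attackers at $\eta=T^{-1/3}$, and $T^{1/4}$ is optimal against Optimistic Mirror Descent at $\eta=T^{-1/4}$. Against Optimistic Hedge, bounded regret is possible exactly when $\eta=O(T^{-1/4})$.
- Against Hedge with $\eta\le1/4$, we give a predictor based on exchangeability that needs no estimate of the attacker's cost distribution (Theorem 2). It replaces the rate $T^{1/4}$ by a constant at the same step size, and gives regret $T^{o(1)}$ whenever $\eta\to0$.
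- We show that this guarantee cannot extend to all constant step sizes (Theorem 3). For large fixed $\eta$, Hedge can encode the parity of all past coin flips of the environment in the defender's costs.

| Attacker | Movement bound, best tuning | This paper |
|---|---|---|
| RVU, $\eta\le 1$ | $O(\sqrt{\eta T})$ | $\Theta(\sqrt{\eta T})$ |
| Optimistic Mirror Descent, $\eta\le1$ | $O(\eta\sqrt T)$ | $\Theta(\eta\sqrt T)$ |
| Optimistic Hedge, $\eta\le1$ | $O(\eta\sqrt T)$ | $\Theta(\eta^2\sqrt T)$ |
| Hedge, $\eta\le T^{-a}$ with $a>0$ fixed | $O(\eta\sqrt T)$ | $O_a(1)$ |
| Hedge, $\eta\le1/4$ | $O(\eta\sqrt T)$ | $\tilde O(T^{\eta/\log(1/\eta)})$ |
| Hedge, large fixed $\eta$ | $O(\sqrt T)$ | at least $T^{1/2-O(1/\eta^2)}$ |

Table 1: Regret with known mean costs and a fixed number of defense parameters, up to additive constants. The first two lower bounds use four attack parameters. The other two use attack sets that can be exponentially large.

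### 1.2 Other Related Work

**Slowly varying costs.** Movement bounds come from Chiang et al. (2012), Rakhlin and Sridharan (2013) and Syrgkanis et al. (2015). Sachs et al. (2022) give tight bounds that combine variation and noise. Their lower bounds concern arbitrary cost sequences, whereas ours must be generated by a prescribed kind of learner. To our knowledge, the movement bound was the best available guarantee against noisy Hedge and Optimistic Hedge opponents.

**Learning in games.** With exact feedback, Optimistic Hedge has small regret in self-play (Chen and Peng, 2020; Daskalakis et al., 2021), and horizon-independent bounds are now known for it and for other dynamics (Ha, 2026; Liu et al., 2026). These results do not cover an opponent driven by persistent noise.

Our upper bounds borrow two ideas from this literature. Daskalakis et al. (2021) compare the variation of the costs with their variance. Dagan et al. (2026) freeze the opponent's costs over a window and pay for this with the player's own variance. We freeze only the distribution of the opponent's costs, and we use exchangeability in place of smoothness in time.

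The lower bounds of Chen and Peng (2020) and Dagan et al. (2026) concern particular algorithms. Those of Tsuchiya (2026) cover all deterministic dynamics in zero-sum games, but are bounded in $T$. Ours grow polynomially in $T$ and hold for every defender. Under noisy feedback, Hsieh et al. (2022) study variationally stable games, and Su and Vlatakis-Gkaragkounis (2026) study the payoff obtainable above the value of a zero-sum game.

## 2 PROBLEM SETUP

### 2.1 Preliminaries

Let $\mathcal E$ and $\Theta$ be finite sets of attack and defense parameters, of sizes $E$ and $D\ge2$. The clean rewards $\overline R_t$ are i.i.d. An attack produces $\widehat R=\mathcal A(\overline R_t,\epsilon)$, and a defense produces a policy $\pi=\mathcal D(\widehat R,\theta)$. The defender pays one minus the normalized return of $\pi$ under $\overline R_t$. The attacker pays $\sigma(\pi,\widehat R)\in[0,1]$.

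We write $G\in[0,1]^{E\times D}$ for the defender's mean cost matrix, and $L_t\in[0,1]^{E\times D}$ for the attacker's cost matrix in round $t$. The matrices $L_t$ are i.i.d.

Products, ratios and exponentials of vectors are coordinatewise. The letters $c,C$ denote positive universal constants.

### 2.2 Interaction And Attacker Classes

In round $t$, the attacker holds a distribution $\phi_t$ on $\mathcal E$. Without seeing it, the defender chooses a distribution $x_t$ on $\Theta$ and samples $\theta_t\sim x_t$. The attacker then observes $\sigma_t=L_t[\cdot,\theta_t]$, the cost vector by which Nika et al. define its regret. The defender observes $\phi_t$.

With $\ell_t=G^\top\phi_t$, the regret in Equations (2) and (9) of Nika et al. is

$$Reg(T)=\sum_{t=1}^T\langle x_t,\ell_t\rangle-\min_{\theta}\sum_{t=1}^T\ell_t(\theta).$$

We set $\sigma_0=0$ and consider four classes of attackers with step size $\eta$.

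- **Hedge:** $\phi_t\propto\exp(-\eta\sum_{s<t}\sigma_s)$.
- **Optimistic Hedge (OH):** $\phi_t\propto\exp(-\eta\sum_{s<t}\sigma_s-\eta\sigma_{t-1})$.
- **Optimistic Mirror Descent (OMD):** Let $f$ be $1$-strongly convex for $\|\cdot\|_1$, with Bregman divergence $\mathcal B_f$. Put $\mathrm{prox}(\psi,\sigma)=\arg\min_\phi\{\eta\langle\phi,\sigma\rangle+\mathcal B_f(\phi,\psi)\}$. Starting from $\psi_1=\phi_1=\arg\min f$, set $\psi_{t+1}=\mathrm{prox}(\psi_t,\sigma_t)$ and $\phi_{t+1}=\mathrm{prox}(\psi_{t+1},\sigma_t)$.
- **RVU:** any rule, possibly randomized and dependent on $T$, that surely satisfies the following for every cost sequence in $[0,1]^E$ and every $\tau\le T$:

$$\max_\epsilon\sum_{t=1}^\tau\big(\langle\phi_t,\sigma_t\rangle-\sigma_t(\epsilon)\big)\le\frac{14}{\eta}+\eta\sum_{t=1}^\tau\|\sigma_t-\sigma_{t-1}\|_\infty^2-\frac1{12\eta}\sum_{t=2}^\tau\|\phi_t-\phi_{t-1}\|_1^2.\tag{1}$$

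The constants in (1) are fixed for definiteness. Our upper bound holds for any other choice.

### 2.3 Why The Mean Costs Must Be Known

**Proposition 1.** *Suppose $G$ is unknown and $\overline R_t$ is revealed after each round. For every defender and every $T$, there is an instance with $E=1$ and $D=2$ in which $Reg(T)\ge\sqrt T/64$ with probability at least $1/7$.*

The proof is the standard two-point argument. Since every learning rule is constant when $E=1$, the proposition contradicts Theorem 3 and Corollary 1 of Nika et al. as stated. Their proof replaces $G$ by an entrywise upper bound inside an inner product with a difference of two distributions, whose entries have both signs. If both of their estimates are set equal to $G$, this step becomes an equality.

From now on the defender knows $G$, $T$, $\eta$ and the attacker's class $\mathcal K$. We define

$$\mathsf R_{\mathcal K}(T,\eta,D)=\inf_{\text{defender}}\ \sup\ \mathbb E\,Reg(T),$$

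where the supremum is over $\mathcal E$, $G$, the law of $L_t$ and the attacker in $\mathcal K$. Our lower bounds hold even if the law of $L_t$ and the attacker's rule are disclosed. They also transfer to the poisoning model with revealed clean rewards.

**Proposition 2.** *Up to an additive $1$, the lower bounds of Theorems 1 and 3 hold for reward poisoning in a one-state MDP in which the defender knows $\mathcal A$ and the law of $\overline R_t$, and sees $\overline R_t$ after each round, but does not know the function $\sigma$.*

## 3 OPTIMAL RATES AGAINST OPTIMISTIC ATTACKERS

In this section we introduce our defense and state the matching bounds. The pseudocode and all proofs are in the appendix.

### 3.1 Tilt-DARP

Our defense against reward poisoning, *Tilt-DARP*, runs Hedge and tilts it using a prediction $m_t\in\mathbb R^D$:

$$p_t\propto\exp\Big(-\lambda\sum_{s<t}\ell_s\Big),\qquad x_t=p_t\big(1-\mu(m_t-\langle p_t,m_t\rangle)\big).\tag{2}$$

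A similar linear correction appears in Tao and Zheng (2026). We take $\mu$ larger than $\lambda$, so that $m_t$ only needs to be positively correlated with $\ell_t$, and need not approximate it.

### 3.2 Matching Bounds

**Theorem 1.** *Let $T\ge1$, $D\ge2$ and $\eta\in(0,1]$. Put $\gamma_{\rm RVU}=\sqrt\eta$, $\gamma_{\rm OMD}=\eta$ and $\gamma_{\rm OH}=\eta^2$. For each of these three classes $\mathcal K$,*

$$c\,\gamma_{\mathcal K}\sqrt T-2\ \le\ \mathsf R_{\mathcal K}(T,\eta,D)\ \le\ C\big(\log D+\gamma_{\mathcal K}\sqrt{T\log D}\big).$$

*The lower bounds use $E=4$ for RVU and OMD, and $\log E=O(\eta^2T+\log (2T))$ for OH. The OMD regularizer is smooth, is bounded by a universal constant, and depends on $\eta$.*

The upper bounds for RVU and OMD are the known movement bounds. The upper bound for OH holds because, to first order in $\eta$, the attacker performs a random walk. A surprising step persists in later rounds, where the defender can profit from it.

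Each lower bound produces a signal that does not persist.

- The RVU attacker forces the defender to switch once. This earns it negative regret, which (1) lets it spend on random movement.
- The OMD attacker has a regularizer with small ripples, which turn a random walk into independent signs.
- The OH attacker counts its last cost twice. It therefore reacts for exactly one round to a change in the variance of its costs.

**Remark 1.** If $\eta^2T\ge\log (2T)$, the OH instance has $\eta=\Theta(\sqrt{\log E/T})$. The attacker thus uses the standard tuning for its number of parameters.

## 4 BOUNDS AGAINST HEDGE ATTACKERS

Plain Hedge weights all past costs equally, so its strategy does not depend on their order. We use this symmetry to construct a prediction.

Once $\phi_{s+1}$ is revealed, the defender can compute

$$a_s=\frac{\phi_{s+1}/\phi_s}{\|\phi_{s+1}/\phi_s\|_\infty}=\exp\big(-\eta(\sigma_s-\min_\epsilon\sigma_s(\epsilon))\big)\in[e^{-\eta},1]^E .$$

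Fix a window length $n$. For $t\le n$ let $m_t=0$. For $t>n$, put $r=t-n$ and $b_j=a_{r+j-1}$, so that $\phi_t\propto\phi_rb_1\cdots b_n$. At the start of round $t$, only $b_n$ is unknown. We define

$$m_t=\sum_{k=1}^nv_k,\qquad v_k=G^\top\Big(\phi_r\prod_{j=1}^{k-1}(b_j-1)\prod_{j=k}^{n-1}b_j\Big).\tag{3}$$

The reason for this choice is that, up to an error $\eta^n$, the product $b_1\cdots b_n$ is a sum of terms that each omit one factor. If the factors are exchangeable, the omitted factor can be taken to be the unknown one without changing the correlation with $\ell_t$.

**Theorem 2.** *Let $T\ge2$, and let the attacker play Hedge with $0<\eta\le1/4$. Set*

$$n=\Big\lceil\frac{\log T}{2\log(1/\eta)}\Big\rceil,\qquad\kappa=e^{-\eta n},\qquad\mu=\frac{c\kappa}{n^2},\qquad\lambda=\frac{\mu\kappa}{32n},$$

*with $c$ sufficiently small. For every $\delta\in(0,1)$, Tilt-DARP with prediction (3) satisfies, with probability at least $1-\delta$,*

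$$Reg(T)\le Cn^3\,T^{\eta/\log(1/\eta)}\log D+\log(1/\delta).$$

The bound does not depend on $E$ or on the law of $L_t$. Integrating the tail gives the following.

**Corollary 1.** *Under the conditions of Theorem 2, the expected regret is*

- *$O_a(\log D)$, if $\eta\le T^{-a}$ for a fixed $a>0$;*
- *at most $T^{o(1)}\log D$, if $\eta\to0$ as $T\to\infty$;*
- *$O(T^{0.19}\log D)$, for every $\eta\le1/4$.*

The symmetry of Hedge holds at every step size, so one might expect a small regret exponent for every constant $\eta$. Our last result rules this out.

**Theorem 3.** *For every fixed $\eta>0$, every $D\ge2$ and all sufficiently large $T$,*

$$\mathsf R_{\rm Hedge}(T,\eta,D)\ge\tfrac15\,T^{1/2-512\pi^2/\eta^2}-2 .$$

The constant is not optimized. The bound is informative only for $\eta>32\pi$, which is outside the range $\eta\le1$ of Nika et al. Together, Theorems 2 and 3 show that the optimal exponent against Hedge tends to $0$ as $\eta\to0$ and to $1/2$ as $\eta\to\infty$.

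## 5 CONCLUSIONS AND FUTURE DIRECTIONS

We studied how far the stochastic regret bounds of Nika et al. (2023) can be improved. They require known mean costs. With that knowledge, and at the step sizes that yield them, the RVU rate is optimal, while the Hedge rate improves to a constant.

Our bounds for Hedge do not match at a fixed step size, and we do not know whether polylogarithmic regret is possible for small constant $\eta$. We also leave open the optimal dependence on $D$, and the optimal rate against Optimistic Hedge when $E$ is small.

## References

K. Banihashem, A. Singla, and G. Radanovic. Defense against reward poisoning attacks in reinforcement learning. arXiv:2102.05776, 2021.

X. Chen and B. Peng. Hedging in games: Faster convergence of external and swap regrets. *NeurIPS*, 2020.

C.-K. Chiang, T. Yang, C.-J. Lee, M. Mahdavi, C.-J. Lu, R. Jin, and S. Zhu. Online optimization with gradual variations. *COLT*, 2012.

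Y. Dagan, N. Eisen, L. Erez, and T. Koren. Optimistic Hedge in general-sum games: Fundamental limits and regret bounds via temporal approximation. arXiv:2611.07078, 2026.

C. Daskalakis, M. Fishelson, and N. Golowich. Near-optimal no-regret learning in general games. *NeurIPS*, 2021.

J. Ha. A horizon-independent regret bound for Optimistic Hedge in general-sum games. arXiv:2609.22839, 2026.

Y.-G. Hsieh, K. Antonakopoulos, V. Cevher, and P. Mertikopoulos. No-regret learning in games with noisy feedback: Faster rates and adaptivity via learning rate separation. *NeurIPS*, 2022.

M. Liu, G. Farina, and A. Ozdaglar. Constant individual regret in general games. arXiv:2608.31166, 2026.

A. Nika, A. Singla, and G. Radanovic. Online defense strategies for reinforcement learning against adaptive reward poisoning. *AISTATS*, 2023.

A. Rakhlin and K. Sridharan. Optimization, learning, and games with predictable sequences. *NeurIPS*, 2013.

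A. Ruzmaikina and M. Aizenman. Characterization of invariant measures at the leading edge for competing particle systems. *Annals of Probability*, 33(1), 2005.

S. Sachs, H. Hadiji, T. van Erven, and C. Guzmán. Between stochastic and adversarial online convex optimization: Improved regret bounds via smoothness. *NeurIPS*, 2022.

Y. Su and E.-V. Vlatakis-Gkaragkounis. Noise shapes the surplus: Strategic play against no-regret learners. arXiv:2610.36621, 2026.

V. Syrgkanis, A. Agarwal, H. Luo, and R. E. Schapire. Fast convergence of regularized learning in games. *NeurIPS*, 2015.

Y. Tao and W. Zheng. Optimal alternating regret for online learning and games. arXiv:2608.24731, 2026.

T. Tsuchiya. Minimax optimal regret in matrix games. arXiv:2611.31149, 2026.

# Appendix

## A ALGORITHM

**Algorithm 1** Tilt-DARP

**Input:** the matrix $G$, rates $\lambda,\mu$, and a window length $n$ if the attacker plays Hedge.

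For $t=1,\dots,T$:

1. Set $m_t=\ell_{t-1}$ (with $\ell_0=0$) against OH, or compute $m_t$ by (3) against Hedge.
2. Compute $x_t$ by (2) and sample $\theta_t\sim x_t$.
3. Commit to the policy $\mathcal D(\widehat R_t,\theta_t)$.
4. Observe $\phi_t$ and set $\ell_t=G^\top\phi_t$.

## B PROOFS OF RESULTS IN SECTION 2

### B.1 Proof Of Proposition 1

Take one state and two actions with rewards $(1/2,Y_t)$, where $Y_t\sim\mathrm{Ber}(1/2\pm\alpha)$ and $\alpha=1/(8\sqrt T)$. The attack always outputs $(1,0)$, and defense parameter $j$ plays action $j$.

The Kullback–Leibler divergence between the two laws of $(Y_1,\dots,Y_T)$ is $2\alpha T\log\frac{1+2\alpha}{1-2\alpha}\le11\alpha^2T$. By Pinsker's inequality, their total variation distance is below $1/2$. Averaged over the two instances, the worse action therefore has probability at least $1/4$ in every round.

Hence one instance has $\mathbb E\,Reg(T)\ge\alpha T/4=\sqrt T/32$. Since $Reg(T)\le\sqrt T/8$, the probability $q$ of the stated event satisfies $q/8+(1-q)/64\ge1/32$. This gives $q\ge1/7$. □

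### B.2 Proof Of Proposition 2

Take $G$ and the law of $L_t$ from any of our constructions, and number the attack parameters $1,\dots,E$. Use one state and three actions, with $\overline R_t=(1,0,U_t)$ and $U_t$ uniform on $T^3$ points of $[0,1]$. The target is action 2, and $\mathcal A(\overline R_t,\epsilon)=(1,1+\epsilon,U_t)$. Defense $\theta$ reads $\epsilon$ from the poisoned reward, plays action 2 with probability $G[\epsilon,\theta]$, and otherwise plays action 1. Its cost is $G[\epsilon,\theta]$.

Draw a table $(L^{(u)})_u$ of independent copies of $L_1$, and let the attacker's cost be $L^{(U_t)}[\epsilon,\theta]$. This is a function of $(\pi,\widehat R)$, because in each construction $L_t[\epsilon,\theta]$ depends on $\theta$ at most through $G[\epsilon,\theta]$.

Until some $U_t$ repeats, the interaction is the game of Section 2.2 with additional independent randomness for the defender. A repetition has probability at most $1/(2T)$, and $|Reg(T)|\le T$. The expected regret thus changes by at most $1$. For each defender, some fixed table gives at least the average regret. □

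## C PROOFS OF RESULTS IN SECTION 3

We use the following known bound (Syrgkanis et al., 2015; see Chen and Peng, 2020, Lemma 2.1). On $d$ actions and over any $\tau$ rounds, Optimistic Hedge with step size $\eta\le 1$, costs $\sigma_t\in[0,1]^d$ and iterates $\psi_t$ has regret at most

$$\frac{2\log d}\eta+\eta\sum_{t=1}^\tau\|\sigma_t-\sigma_{t-1}\|_\infty^2-\frac1{4\eta}\sum_{t=2}^\tau\|\psi_t-\psi_{t-1}\|_1^2.\tag{4}$$

### C.1 Proof Of Theorem 1: Lower Bounds

**Statement.** *For $\eta\in(0,1]$ and $\mathcal K\in\{\mathrm{RVU},\mathrm{OMD},\mathrm{OH}\}$, we have $\mathsf R_{\mathcal K}\ge c\gamma_{\mathcal K}\sqrt T-2$.*

We may assume $T\ge3$. Since columns can be duplicated, we may also assume $\Theta=\{\pm1\}$. Every construction has $G[\epsilon,\theta]=(1+\theta g(\epsilon))/2$ for some $g\in[-1,1]^E$. We call $s_t=\langle\phi_t,g\rangle$ the *signal*. If $\bar x_t$ denotes the mean of $x_t$, then

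$$Reg(T)=\frac12\Big(\sum_ts_t\bar x_t+\Big|\sum_ts_t\Big|\Big).\tag{5}$$

**Lemma 1.** *Let $\chi_2,\dots,\chi_T$ be signs such that $\chi_t$ is uniform given $x_t$ and the earlier signs. For every $\zeta\ge0$,*

$$\mathbb E\,Reg(T)\ge\frac{\zeta\sqrt{T-1}}4-1-\sum_{t=2}^T\mathbb E|s_t-\zeta\chi_t|.$$

*Proof.* Expression (5) is $1$-Lipschitz in each $s_t$. Replace $s_1$ by $0$ and each other $s_t$ by $\zeta\chi_t$. The first sum then has mean zero. By Khintchine's inequality, a sum of $k$ independent uniform signs has expected absolute value at least $\sqrt k/2$. □

**Optimistic Hedge.** Take two groups of $N$ attack parameters, with $g=+1$ on one and $g=-1$ on the other. In each round, draw a uniform sign $\xi_t$. The members of group $\xi_t$ receive independent uniform costs in $\{0,1\}$. The members of the other group receive the cost $\bar\sigma\in[0,1]$ defined by $e^{-\eta\bar\sigma}=(1+e^{-\eta})/2$. These costs do not depend on $\theta_t$.

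Let $\rho=\tanh(\eta/2)$ and $A_t=e^{-\eta(\sigma_t-\bar\sigma)}$. The entries of $A_t$ are $1\pm\rho$ with equal probability in group $\xi_t$, and $1$ in the other group. We have

$$\phi_{t+1}\propto w,\qquad w=A_t^2\prod_{s<t}A_s.$$

Given all the signs $\xi_s$, the entries of $w$ are independent. Their mean is $1+\rho^2$ in group $\xi_t$ and $1$ in the other group. Their second moments are at most $16e^{\rho^2T}$. For $N=\lceil64T^2e^{\rho^2T}\rceil$, each group average $W_\pm$ therefore deviates from its conditional mean by at most $1/(2T)$ in expectation.

The signal is $s_{t+1}=(W_+-W_-)/(W_++W_-)$. At the conditional means it equals $\zeta\xi_t$, where $\zeta=\rho^2/(2+\rho^2)\ge\eta^2/15$. For positive vectors $u,v$,

$$\Big\|\frac u{\|u\|_1}-\frac v{\|v\|_1}\Big\|_1\le\frac{2\|u-v\|_1}{\|v\|_1}.$$

The two means sum to at least $2$, so $\mathbb E|s_{t+1}-\zeta\xi_t|\le1/T$.

The strategy $x_{t+1}$ depends on the environment only through $\phi_1,\dots,\phi_t$, hence only through rounds before $t$. Lemma 1 with $\chi_{t+1}=\xi_t$ gives $\mathbb E\,Reg(T)\ge\eta^2\sqrt{T-1}/60-2$.

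**Optimistic Mirror Descent.** Let $\mathcal E=\{\pm1\}^2$, and let $a,g\in\{\pm1\}^{\mathcal E}$ be the two coordinate functions. Let $K$ be the least integer with $K\ge4/\eta$ and $K\equiv1\pmod4$, so that $K\le8/\eta$.

Define $h(k)=1$ if $k\bmod8\in\{0,1,2,3\}$, and $h(k)=-1$ otherwise. Then $h(k+2)=-h(k-2)$. Also, $h$ is constant on $\{K,K+1,K+2\}$ and on $\{-K-2,-K-1,-K\}$. For $\zeta=c/K$, define the distributions

$$P_k=\tfrac14\big(1+\tfrac kKa\big)\big(1+\zeta h(k)g\big),\qquad|k|\le K.$$

We construct a regularizer with $\nabla f(P_k)=2ka/K$. Let $f_0(\phi)=4\|\phi-\frac14\mathbf 1\|_2^2$ and $d_k=2ka/K-\nabla f_0(P_k)$, so that $\|d_k\|_2\le8\zeta$. Fix a smooth function $\beta$ on $\mathbb R^4$ that equals $1$ near the origin and is supported in the open ball of radius $1/4$. Set

$$f(\phi)=f_0(\phi)+\sum_k\langle d_k,\phi-P_k\rangle\,\beta\big(K(\phi-P_k)\big).$$

Since $\langle a,P_k\rangle=k/K$ and $\|a\|_2=2$, the points $P_k$ are at least $1/(2K)$ apart. The summands thus have disjoint supports, and $f$ has the required gradients. The Hessian of each summand has norm at most $CK\zeta\le4$ for small $c$. Hence $\nabla^2f\succeq4I$, which makes $f$ $1$-strongly convex for $\|\cdot\|_1$ on $\mathbb R^4$. It is bounded on the simplex by a universal constant, and its minimizer is $P_0$.

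Let $\sigma_t=\frac12-\frac2{\eta K}\xi_ta\in[0,1]^4$, with independent uniform signs $\xi_t$. If $|k+\xi_t|\le K$, then $\nabla f(P_{k+\xi_t})-\nabla f(P_k)+\eta\sigma_t$ is a constant vector, so $\mathrm{prox}(P_k,\sigma_t)=P_{k+\xi_t}$. Otherwise $P_k$ minimizes both terms of the prox objective, so $\mathrm{prox}(P_k,\sigma_t)=P_k$.

It follows that $\psi_t=P_{k_t}$ for an index $k_t$ determined by $\xi_1,\dots,\xi_{t-1}$. The index of $\phi_{t+1}$ is $k_t+2\xi_t$, clipped to $[-K,K]$. Clipping does not change $h$, so

$$s_{t+1}=\zeta h(k_t+2\xi_t)=\zeta\,\xi_t\,h(k_t+2).$$

Lemma 1 applies with zero error, and $\zeta\ge c\eta/8$.

**RVU.** Keep $\mathcal E$, $a$ and $g$, and use the deterministic costs $\sigma_t=(1-\theta_ta)/2$. Let $B=\lfloor T/3\rfloor$ and $d=\sqrt\eta/(14\sqrt B)$. Divide the rounds into three phases, beginning at rounds $1$, $B+1$ and $2B+1$.

We must define the attacker on arbitrary cost sequences. Call a cost vector *balanced* if it has the form $\bar\sigma_t-y_ta/2$ for scalars $\bar\sigma_t,y_t$. Let $A_i$ be the average of $y_t$ over phase $i$. As long as all past costs are balanced, set

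- $s_t=d$ in phase 1;
- $s_t=-5d$ in phase 2, if $A_1\le-1/2$;
- $s_t=\pm\sqrt\eta$, with fresh uniform signs, for $2B<t\le3B$, if $A_1\le-1/2$ and $A_2\ge1/2$.

In all other cases set $s_t=0$. Let $\psi_t$ be Optimistic Hedge with step size $\eta$, restarted in each phase. The attacker plays $\phi_t=\psi_t(1+s_tg)$. Whenever $s_t\ne0$, the distribution $\psi_t$ is symmetric in $g$. Thus $\phi_t$ is a distribution and $\|\phi_t-\psi_t\|_1=|s_t|$. While past costs are balanced, its signal is $s_t$.

*The rule satisfies (1).* Fix $\tau$, and let $I\in\{0,1\}$ indicate whether a random sign has been used by round $\tau$. Then

$$\sum_{t\le\tau}s_t^2\le26d^2B+\eta BI\le1+\eta BI.$$

The costs of $\phi_t$ and $\psi_t$ agree except in the first unbalanced round, where they differ by at most $1$. If $I=1$, the best single parameter for the first two phases costs more than the two separate optima by

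$$\tfrac B2\big(|A_1|+|A_2|-|A_1+A_2|\big)\ge\tfrac B2 .$$

Let $M$ be the sum of $\|\psi_t-\psi_{t-1}\|_1^2$ within phases, up to round $\tau$. Applying (4) to each phase, the attacker's regret is at most

$$\frac{6\log4}\eta+\eta\sum_{t\le\tau}\|\sigma_t-\sigma_{t-1}\|_\infty^2+2\eta+1-\frac M{4\eta}-\frac{BI}2 .$$

Each restart moves $\psi_t$ by at most $2$ in $\|\cdot\|_1$. Therefore

$$\frac1{12\eta}\sum_{t=2}^\tau\|\phi_t-\phi_{t-1}\|_1^2\le\frac{3(M+8)+6(1+\eta BI)}{12\eta}=\frac M{4\eta}+\frac5{2\eta}+\frac{BI}2 .$$

Adding the two bounds proves (1), because $6\log4+3+5/2<14$.

*The defender's regret.* In the game, all costs are balanced and $y_t=\theta_t$. Replacing $\bar x_t$ by $\theta_t$ in (5) preserves the expectation. We condition on the first $2B$ rounds and bound $\sum_ts_t\theta_t+|\sum_ts_t|$.

- If $A_1>-1/2$, it equals $dB(A_1+1)\ge dB/2$.
- If $A_1\le-1/2$ and $A_2<1/2$, it equals $dB(A_1-5A_2+4)\ge dB/2$.
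- Otherwise its conditional mean is at least $-6dB+\sqrt{\eta B}/2=dB$. Here we used that $\mathbb E|S+z|\ge\mathbb E|S|$ for symmetric $S$ and constant $z$.

Hence $\mathbb E\,Reg(T)\ge dB/4=\sqrt{\eta B}/56$. □

### C.2 Two Lemmas On Tilt-DARP

Write

$$V_t=\mathrm{Var}_{p_t}(\ell_t)\le\tfrac14,\qquad K_t=\mathrm{Cov}_{p_t}(m_t,\ell_t).$$

In both applications, any two entries of $m_t$ differ by at most $4/3$, and $\lambda,\mu\le1/8$. We assume this throughout. In particular, $x_t$ is a distribution.

**Lemma 2.** *$Reg(T)\le\frac{\log D}\lambda+\lambda\sum_tV_t-\mu\sum_tK_t$.*

*Proof.* Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $\log\langle p_t,e^{-\lambda\ell_t}\rangle\le-\lambda\langle p_t,\ell_t\rangle+\lambda^2V_t$. The left sides sum to at least $-\log D-\lambda\min_\theta\sum_t\ell_t(\theta)$. Finally, $\langle x_t,\ell_t\rangle=\langle p_t,\ell_t\rangle-\mu K_t$. □

The vectors $\sigma_s$ are not exchangeable, because the defender's strategy changes over time. We handle this by a change of measure. Let $\mathcal F_t$ be generated by $(\theta_s,L_s)_{s<t}$. Against Hedge or OH, it determines $\phi_t,\ell_t,p_t,m_t$ and $x_t$.

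For a window $[r,t]$ with $t-r=n$, we introduce two auxiliary parameters $J,J'\in\Theta$ and two laws that agree on $\mathcal F_r$.

- Under $P$, the game runs as usual. Given $\mathcal F_t$, the parameters $J,J'$ are independent draws from $p_t$.
- Under $Q$, given $\mathcal F_r$, the variables $\theta_r,\dots,\theta_{t-1},J,J'$ are independent draws from $p_r$. The matrices $L_s$ keep their law, and all other quantities are computed by the same formulas.

For $v\in\mathbb R^D$, write $\Delta v=v(J)-v(J')$. The likelihood ratio is

$$\Lambda=\frac{dP}{dQ}=\frac{p_t(J)\,p_t(J')}{p_r(J)\,p_r(J')}\prod_{s=r}^{t-1}\frac{x_s(\theta_s)}{p_r(\theta_s)}.\tag{6}$$

**Lemma 3.** *Suppose $\mu n+\lambda n^2\le1/8$. Then $\Lambda\in[\frac12,2]$, and the ratios $x_s/p_u$ and $p_s/p_u$ lie in $[\frac12,2]$ for $r\le u\le s\le t$. Moreover, for every $\mathcal F_t$-measurable $v$ and every $u\in[r,t]$, conditionally on $\mathcal F_r$,*

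$$\tfrac12\,\mathbb E_P\mathrm{Var}_{p_u}(v)\le\mathbb E_Q(\Delta v)^2\le8\,\mathbb E_P\mathrm{Var}_{p_u}(v).\tag{7}$$

*Proof.* We have $|\log(x_s/p_s)|\le3\mu$ and $|\log(p_{s+1}/p_s)|\le\lambda$. Hence $|\log\Lambda|\le3\mu n+2\lambda n^2<\log2$, and the other ratios are bounded in the same way.

Next, $\mathbb E_Q(\Delta v)^2=2\,\mathbb E_Q\mathrm{Var}_{p_r}(v)$. Replacing $Q$ by $P$ changes this by a factor of at most $2$. So does replacing $p_r$ by $p_u$, because $\mathrm{Var}_p(v)=\min_z\langle p,(v-z)^2\rangle$. □

### C.3 Proof Of Theorem 1: Upper Bounds

**Statement.** *For $\eta\in(0,1]$ and $\mathcal K\in\{\mathrm{RVU},\mathrm{OMD},\mathrm{OH}\}$, we have $\mathsf R_{\mathcal K}\le C(\log D+\gamma_{\mathcal K}\sqrt{T\log D})$.*

**RVU and OMD.** By (4), a defender running Optimistic Hedge with step size $\lambda\le1$ has regret at most $2\log D/\lambda+\lambda(1+\mathcal V)$. For OMD, strong convexity implies that each prox step moves by at most $\eta$ in $\|\cdot\|_1$, so $\mathcal V\le9\eta^2T$. For RVU, the left side of (1) is at least $-T$, so $\mathcal V\le168+24\eta T$. Tuning $\lambda$ gives both bounds.

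**Optimistic Hedge.** Use Tilt-DARP with $m_t=\ell_{t-1}$ and $\mu=4\lambda$. Put $n=2560$, and take $\lambda\le\lambda_0$, where the constant $\lambda_0$ is small enough for Lemma 3. Let $U_t=\mathrm{Var}_{p_t}(\ell_t-\ell_{t-1})\le1$. Since $K_t\ge(V_t-U_t)/2$, Lemma 2 gives

$$Reg(T)\le\frac{\log D}\lambda+\lambda\sum_t(2U_t-V_t).\tag{8}$$

Fix a window $[r,r+n]\subseteq[1,T]$, and work under $Q$ given $\mathcal F_r,J,J'$. Let $\psi\propto\exp(-\eta\sum_{s<r}\sigma_s)$ and $g=G[\cdot,J]-G[\cdot,J']$. Define

$$H(z)=\frac{\langle\psi,ge^z\rangle}{\langle\psi,e^z\rangle}.$$

The second derivative of $H$ in direction $z$ is $\mathbb E[(g-\mathbb Eg)(z-\mathbb Ez)^2]$ under a tilt of $\psi$. Its absolute value is at most $2\|z\|_\infty^2$, so

$$|H(z)-H(0)-\mathrm{Cov}_\psi(g,z)|\le\|z\|_\infty^2.$$

Put $Y_j=-\eta\,\mathrm{Cov}_\psi(g,\sigma_{r+j-1})$. For $1\le k\le n$, the OH update gives

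$$\big|\Delta\ell_{r+k}-H(0)-(Y_1+\dots+Y_k)-Y_k\big|\le(k+1)^2\eta^2 .$$

The $Y_j$ are i.i.d., say with mean $y$ and variance $v$. The linear part of $\Delta(\ell_{r+2}-\ell_{r+1})$ is $2Y_2-Y_1$, with second moment $y^2+5v$. The linear part of $\Delta(\ell_{r+n}-\ell_{r+1})$ is $-Y_1+Y_2+\dots+Y_{n-1}+2Y_n$, with second moment

$$(n-1)^2y^2+(n+3)v\ge\tfrac n5(y^2+5v).$$

Applying $(a+b)^2\le2a^2+2b^2$ twice, and recalling that $n$ is a constant, we obtain

$$\mathbb E_Q\big(\Delta(\ell_{r+2}-\ell_{r+1})\big)^2\le\frac{20}n\,\mathbb E_Q\big(\Delta(\ell_{r+n}-\ell_{r+1})\big)^2+C\eta^4 .$$

By (7), it follows that $\mathbb EU_{r+2}\le\frac{640}n(\mathbb EV_{r+1}+\mathbb EV_{r+n})+C\eta^4$.

Sum over $r$, and bound each of the at most $n$ remaining terms $U_t$ by $1$. This gives $2\sum_t\mathbb EU_t\le\sum_t\mathbb EV_t+C(1+\eta^4T)$. Substituting into (8) and choosing $\lambda=\min\{\lambda_0,\sqrt{\log D/(\eta^4T)}\}$ completes the proof. □

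## D PROOFS OF RESULTS IN SECTION 4

### D.1 Proof Of Theorem 2

**Statement.** *Against Hedge with $\eta\le1/4$, and with the stated parameters, $Reg(T)\le Cn^3T^{\eta/\log(1/\eta)}\log D+\log(1/\delta)$ with probability at least $1-\delta$.*

The entries of $v_k$ lie between $0$ and $(-\eta)^{k-1}$. Hence $|\Delta v_k|\le\eta^{k-1}$, and any two entries of $m_t$ differ by at most $4/3$. We also have $\lambda n\le\mu$ and $\mu n\le c$, so Lemma 3 applies to windows of length $n$. By the choice of $n$, we have $\eta^{2n}\le1/T$.

We first bound the size of the prediction by recent variances.

**Lemma 4.** *Let $t>n$ and $r=t-n$. For the window $[r,t]$, conditionally on $\mathcal F_r$, both $\mathbb E_Q(\Delta m_t)^4$ and $\mathbb E_P(\Delta m_t)^4$ are at most $C\sum_{u=r}^t\mathbb E_PV_u$.*

*Proof.* Let $w=\sum_{u=r}^t\mathbb E_PV_u$, and take norms under $Q$. Expanding (3) writes $v_k$ as a signed sum of $2^{k-1}$ vectors $G^\top(\phi_r\prod_{j\in S}b_j)$ with $S\subseteq\{1,\dots,n-1\}$.

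Under $Q$, the $b_j$ are i.i.d. and independent of $J,J'$. Each of these vectors therefore has the law of $G^\top(\phi_rb_1\cdots b_{|S|})$, which is $\ell_{r+|S|}$ times a scalar in $[0,1]$. By (7), $\|\Delta v_k\|_2\le2^{k-1}\sqrt{8w}$. Hence

$$\|\Delta v_k\|_4\le\big(\|\Delta v_k\|_\infty\|\Delta v_k\|_2\big)^{1/2}\le(2\eta)^{(k-1)/2}(8w)^{1/4}.$$

Since $2\eta\le1/2$, summing over $k$ gives the bound under $Q$. The bound under $P$ follows from $\Lambda\le2$. □

Next we show that the prediction is correlated with the cost.

**Lemma 5.** *Let $t>2n$, $W_t=\sum_{u=t-2n}^tV_u$ and $\mathbb E'=\mathbb E_P[\,\cdot\mid\mathcal F_{t-2n}]$. For a universal constant $C_0$ that does not depend on $c$,*

$$\mathbb E'K_t\ge\frac\kappa8\,\mathbb E'V_t-C_0\,\mu n\,\mathbb E'W_t-\frac1{4\kappa T}.$$

*Proof.* Use the window $[r,t]$ with $r=t-n$. All expectations and norms are conditional on $\mathcal F_{t-2n}$. Put $w=\mathbb E'W_t$. We have

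$$2\,\mathbb E'K_t=\mathbb E_Q[\Delta m_t\,\Delta\ell_t]+\mathbb E_Q[(\Lambda-1)\,\Delta m_t\,\Delta\ell_t].\tag{9}$$

*The main term.* Telescoping gives

$$\prod_{j=1}^nb_j-\prod_{j=1}^n(b_j-1)=\sum_{k=1}^n\ \prod_{j<k}(b_j-1)\prod_{j>k}b_j.\tag{10}$$

Exchanging $b_k$ and $b_n$ turns the $k$-th summand into the product that appears in $v_k$. This exchange leaves $\ell_t$ unchanged. It also preserves the joint law of $(b_1,\dots,b_n,J,J')$ under $Q$ given $\mathcal F_r$.

Let $Z=\langle\phi_r,\prod_jb_j\rangle\ge\kappa$ and $z=G^\top(\phi_r\prod_j(b_j-1))$, so that $|\Delta z|\le\eta^n$. Multiplying (10) by $\phi_r$ and applying $G^\top$ turns its left side into $Z\ell_t-z$. Therefore

$$\mathbb E_Q[\Delta m_t\,\Delta\ell_t]=\mathbb E_Q\big[Z(\Delta\ell_t)^2-\Delta z\,\Delta\ell_t\big]\ge\frac\kappa2\,\mathbb E_Q(\Delta\ell_t)^2-\frac{\eta^{2n}}{2\kappa}\ge\frac\kappa4\,\mathbb E'V_t-\frac1{2\kappa T},$$

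where the last step uses (7).

*The error term.* By (6), $\log\Lambda$ is a sum of terms of two kinds.

There are $n$ terms $\log(x_s(\theta_s)/p_s(\theta_s))$, with $r\le s<t$. Each has absolute value at most $2\mu|m_s(\theta_s)-\langle p_s,m_s\rangle|$. Use $x_s\le2p_s$, Jensen's inequality, and Lemma 4 for the window $[s-n,s]\subseteq[t-2n,t]$. This bounds the $L^4(P)$ norm of each term by $C\mu w^{1/4}$.

There are at most $2n^2$ terms $\log(p_{u+1}(\vartheta)/p_u(\vartheta))$, where $r\le u<t$ and $\vartheta$ is $J$, $J'$ or some $\theta_s$ with $s>u$. Each equals

$$-\log\sum_jp_u(j)\,e^{\lambda(\ell_u(\vartheta)-\ell_u(j))},$$

and so has absolute value at most $2\lambda\sum_jp_u(j)|\ell_u(\vartheta)-\ell_u(j)|$. Given $\mathcal F_u$, the law of $\vartheta$ is at most $2p_u$. Since the cost differences are at most $1$, Jensen's inequality bounds the $L^4(P)$ norm of each term by $C\lambda(\mathbb E'V_u)^{1/4}\le C\lambda w^{1/4}$.

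Since $\lambda n\le\mu$ and $\Lambda\in[\frac12,2]$, we conclude that $\|\Lambda-1\|_{L^4(Q)}\le C\mu n\,w^{1/4}$. By Hölder's inequality, Lemma 4 and (7), the last term of (9) has absolute value at most

$$\|\Lambda-1\|_{L^4(Q)}\,\|\Delta m_t\|_{L^4(Q)}\,\|\Delta\ell_t\|_{L^2(Q)}\le C\mu n\,w.$$

Combining the two estimates proves the lemma. □

We now prove the theorem. Take $c\le\min\{1/64,\,1/(192C_0)\}$. For $t>2n$, define the $\mathcal F_t$-measurable variable

$$X_t=\frac\kappa{16}V_t-K_t-\frac\kappa{96n}W_t .$$

Lemma 5 gives

$$\mathbb E'X_t\le-\frac\kappa{16}\mathbb E'V_t-\frac\kappa{192n}\mathbb E'W_t+\frac1{4\kappa T}.$$

We have $V_t\le1/4$, $K_t^2\le\frac49V_t$ and $W_t\le3n/4$. Hence $X_t^2\le2V_t+W_t/(6n)\le1$. With $\omega=\kappa/32$, it follows that

$$\mathbb E'e^{\omega X_t}\le1+\omega\,\mathbb E'X_t+\omega^2\,\mathbb E'X_t^2\le e^{1/T}.$$

Iterating this along one residue class modulo $2n$ shows that $\mathbb E\exp(\omega\sum X_t)\le e$ for the sum over that class. By convexity, $\mathbb E\exp(\frac\omega{2n}\sum_{t>2n}X_t)\le e$. So, with probability at least $1-\delta$,

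$$\mu\sum_{t>2n}X_t\le\frac{64n\mu}\kappa\log\frac e\delta\le\log\frac e\delta .$$

Also, $\sum_{t>2n}W_t\le3n\sum_{t=1}^TV_t$, and $|K_t|\le1/3$ in the first $2n$ rounds. Thus

$$-\sum_{t=1}^TK_t\le\sum_{t>2n}X_t-\frac\kappa{32}\sum_{t=1}^TV_t+n .$$

Since $\lambda\le\mu\kappa/32$ and $\mu n\le1$, Lemma 2 gives $Reg(T)\le\log D/\lambda+\log(e/\delta)+1$. Finally, $1/\lambda=32n^3e^{2\eta n}/c$ and $e^{2\eta n}\le e^{1/2}\,T^{\eta/\log(1/\eta)}$. □

### D.2 Proof Of Theorem 3

**Statement.** *For fixed $\eta>0$ and large $T$, we have $\mathsf R_{\rm Hedge}\ge\frac15T^{1/2-512\pi^2/\eta^2}-2$.*

We use the setting of Lemma 1. We first construct random walks whose positions share a common parity and whose leader stays near the origin. We then attach to each walk a group of attack parameters whose signal reads that parity. The exponential initial profile comes from the theory of competing particles (Ruzmaikina and Aizenman, 2005), and we prove the facts we need about it.

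Set

$$\beta=e^{\eta/8},\qquad b=\frac{64\log T}\eta,\qquad\tau^2=\frac{\eta^2}{1024\log T},\qquad\zeta=e^{-\pi^2/(2\tau^2)}=T^{-512\pi^2/\eta^2}.$$

Note that $\beta^b=T^8$ and $\tau^2b=\eta/16$.

*The particles.* Place $\lceil T\beta^{-x}\rceil$ particles at each even integer $x\in[-T,0]$. In round $t$, draw a uniform bit $\xi_t$. If $\xi_t=0$, no particle moves. If $\xi_t=1$, each particle independently moves by $+1$ with probability $1/(1+\beta)$, and by $-1$ otherwise. The vectors of moves are i.i.d. across rounds.

Let $X_t(i)$ be the position of particle $i$ at the start of round $t$. For every $i$,

$$(-1)^{X_t(i)}=\chi_t:=(-1)^{\xi_1+\dots+\xi_{t-1}}.$$

Each move satisfies $\mathbb E\beta^{\rm move}=1$. Hence $\Phi_t=\sum_i\beta^{X_t(i)}$ has mean $\Phi_1\le3T^2$.

We also need a particle at a nonnegative position. Condition on the bits, and let $k\le T-1$ be the number of moves so far. Let $y\in\{0,1\}$ have the parity of $k$, and let $S_k$ be a sum of $k$ independent moves. The binomial formula gives $\beta^z\,\mathbb P(S_k=z)=\mathbb P(S_k=-z)$. The expected number of particles at $y$ is therefore at least

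$$\sum_xT\beta^{-x}\,\mathbb P(S_k=y-x)=T\beta^{-y}\sum_x\mathbb P(S_k=x-y)=T\beta^{-y}\,\mathbb P(S_k\le0)\ge\frac T{2\beta},$$

where $x$ ranges over the even integers in $[-T,0]$. By conditional independence, position $y$ is empty with probability at most $e^{-T/(2\beta)}$.

Call round $t$ *good* if $\Phi_t\le T^5$ and some particle has a nonnegative position. By Markov's inequality, a round fails to be good with probability at most $3T^{-3}+e^{-T/(2\beta)}$.

*Reading the parity.* Let $\nu$ be the Gaussian $N(3\eta/8,\tau^2)$ conditioned on $[\eta/4,\eta/2]$. Define

$$g(u)=\cos\frac{\pi(u-3\eta/8)}{\tau^2},\qquad Z(x)=\int e^{ux}\,d\nu(u),\qquad F(x)=\frac1{Z(x)}\int g(u)e^{ux}\,d\nu(u).$$

Tilting the unconditioned Gaussian by $e^{ux}$ gives $N(3\eta/8+\tau^2x,\tau^2)$. Under this law, $g$ has mean exactly $\zeta\cos(\pi x)$.

If $|x|\le b$, the center of this law is at distance at least $\eta/16$ from both ends of $[\eta/4,\eta/2]$. Its mass outside the interval is then at most $2\exp(-\eta^2/(512\tau^2))=2T^{-2}$. Thus $|F(x)-\zeta(-1)^x|\le4T^{-2}$ for all integers $|x|\le b$.

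There are finitely many such integers. We can therefore replace $\nu$ by a finitely supported probability measure on the same interval, and redefine $Z$ and $F$ accordingly, so that

$$|F(x)-\zeta(-1)^x|\le5T^{-2}\qquad\text{for all integers }|x|\le b.\tag{11}$$

The support of $\nu$ gives $Z(x)\ge1$ for $x\ge0$, and $Z(x)\le e^{\eta x/4}=\beta^{2x}\le T^{-8}\beta^x$ for $x<-b$.

*The game.* The attack parameters are the pairs $(i,u)$, where $i$ is a particle and $u$ is in the support of $\nu$. We set $g(i,u)=g(u)$. Regardless of $\theta_t$, the attacker's cost is

$$\sigma_t(i,u)=\frac12-\frac u\eta\big(X_{t+1}(i)-X_t(i)\big)\in[0,1].$$

Suppose first that Hedge starts from the weights $\nu(u)e^{uX_1(i)}$. Then $\phi_t(i,u)\propto\nu(u)e^{uX_t(i)}$, and the signal is

$$s_t=\frac{\sum_iZ(X_t(i))\,F(X_t(i))}{\sum_iZ(X_t(i))}.$$

In a good round, no particle is above $b$, because $\beta^b>T^5$. The denominator is at least $1$, and the particles below $-b$ contribute at most $T^{-8}\Phi_t\le T^{-3}$ to it. By (11), $|s_t-\zeta\chi_t|\le5T^{-2}+2T^{-3}$ in such a round. Hence $\mathbb E|s_t-\zeta\chi_t|\le CT^{-2}$ for large $T$.

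To obtain a uniform start, approximate each initial weight by a rational number within a factor $1\pm T^{-2}$. Then replace each attack parameter by a proportional number of identical copies. This changes every signal by at most $CT^{-2}$.

Finally, $x_t$ depends on the environment only through rounds before $t-1$. So $\chi_t=\chi_{t-1}(-1)^{\xi_{t-1}}$ is uniform given $x_t$ and the earlier signs. For large $T$, Lemma 1 gives

$$\mathbb E\,Reg(T)\ge\frac{\zeta\sqrt{T-1}}4-1-\frac CT\ge\frac{\zeta\sqrt T}5-2.\qquad\square$$
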